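# A SHORT PROOF OF THE CONJUGACY OF THE BETA-STACY PROCESS

Claude

*Autonomous unpublished manuscript*

Walker and Muliere (1997) showed that a beta-Stacy prior gives a beta-Stacy posterior for an iid sample under independent right censoring. This theorem is derived here directly from the definition, by means of two algebraic identities for the moments of the random survival function. The prior mean may be any distribution on $(0,\infty)$ and the precision any positive Borel function. The proof uses no general posterior theorem, discrete approximation or Palm formula, and fixed points of discontinuity do not form a separate case. A slip at atoms in the published parameterization is corrected.

*Key words and phrases.* Bayesian nonparametrics, beta-Stacy process, conjugate prior, hazard measure, moments, right censoring.

## 1. Introduction

Write $\mathscr F$ for the set of cumulative distribution functions $F$ on $[0,\infty)$ with $F(0)=0$, equipped with the $\sigma$-field generated by the maps $F\mapsto F(t)$. A distribution function and its measure share one symbol. The beta-Stacy process is a prior on $\mathscr F$, and its central property is that it remains beta-Stacy after right censored sampling [Walker and Muliere (1997), Corollary 3 and Theorem 4].

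The original proof specializes the posterior theorem for *neutral to the right* processes [Doksum (1974), Ferguson (1974), Ferguson and Phadia (1979)], which it quotes. Other routes pass through cumulative hazards [Hjort (1990)] or counting processes [Kim (1999)]; see also Ghosal and van der Vaart [(2017), Chapter 13]. The simplest earlier proof known to me is that of James (2002, 2006). It writes $F$ as a functional of a Poisson random measure, applies an exponential change of measure and a Palm formula to that measure, and translates the result back to $F$. Fixed points of discontinuity of the prior are then added separately. These methods cover a wider class of priors than is considered here.

The aim of this paper is to show that the beta-Stacy process needs much less. The definition gives the moments of $1-F$ as a product. Splitting this product gives the update for a censored observation. Shifting the denominators at one point then gives the update for an exact observation, in a four-line calculation which is the same whether or not the observation falls on an atom. No representation of $F$ in terms of its jumps is used, and no posterior Lévy measure or jump density has to be found and recognized.

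Several ingredients are known. Moment formulas like Lemma 1 appear in James [(2006), Lemma 5.1] and Mai, Schenk and Scherer (2016), and ratios of moments are used on a finite sample space by Walker and Muliere [(1997), Section 5]. Lemma 2 is exponential tilting, proved as in James [(2002), Lemma 2.1], who builds on Lo and Weng (1989). The idea of reading a conditional Laplace transform from the mean of a tilted law is in James [(2002), equations (17) and (18)], where it yields the Poisson Palm formula. What I believe to be new is the proof of Lemma 3. It applies that idea to $F$ itself, whose tilted mean is known without further work because the tilted law is again beta-Stacy.

Section 2 defines the process. Section 3 contains the whole proof of conjugacy. Section 4 deduces the discrete time result and the exchangeability of the generalized Pólya-urn scheme.

## 2. Definition of the process

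For $G\in\mathscr F$ put
$$\tau=\sup\{t:G(t)<1\},\qquad J=\{t>0:G[t,\infty)>0\}.$$
Then $J$ is $(0,\tau)$ or $(0,\tau]$. In the usual case $G(t)<1$ for all $t$, so that $J=(0,\infty)$ and all provisos about $\tau$ can be ignored.

The hazard measure of $G$ is $A(ds)=G(ds)/G[s,\infty)$ on $J$. The following deterministic fact is standard [Gill and Johansen (1990), Section 4.1]. For fixed $J$, the map $G\mapsto A$ is a bijection onto the measures on $J$ such that:

1. $A(0,t]<\infty$ for $t\in J$, and $A\{t\}<1$ for $t<\tau$;
2. $A(J)=\infty$ if $\tau\notin J$, and $A\{\tau\}=1$ if $\tau\in J$.

Its inverse is the product integral
$$1-G(t)=\prod_{(0,t]}(1-dA)=e^{-A_c(0,t]}\prod_{s\le t}(1-A\{s\}),\qquad t\in J, \tag{1}$$
where the subscript $c$ denotes the nonatomic part of a measure.

Let $\alpha$ be a $\sigma$-finite measure on $J$ and $\beta:J\to[0,\infty)$ a Borel function, and write
$$b(s)=\beta(s)+\alpha\{s\}.$$
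Call $(\alpha,\beta)$ *admissible* if $b>0$ and $\alpha(ds)/b(s)$ satisfies conditions 1 and 2. The pair then determines a distribution $G$ with
$$G(ds)=G[s,\infty)\,\frac{\alpha(ds)}{b(s)}. \tag{2}$$
Any $G\in\mathscr F$ and any positive Borel function $c(\cdot)$ give the admissible pair
$$\alpha(ds)=c(s)\,G(ds),\qquad \beta(s)=c(s)\,G(s,\infty). \tag{3}$$
Conversely, every admissible pair has this form, with $G$ as in (2) and $c(s)=b(s)/G[s,\infty)$. Values of $c(\cdot)$ outside $J$ play no role.

**DEFINITION 1.** Let $(\alpha,\beta)$ be admissible. Let $Z$ be a nondecreasing, right continuous process on $[0,\tau)$ with independent increments and $Z(0)=0$, such that for $\phi\ge0$ and $D=(0,t]$, $t<\tau$,
$$\log Ee^{-\phi Z(D)}=\sum_{s\in D}\log E(1-V_s)^{\phi}-\int_D\int_0^\infty\frac{1-e^{-\phi v}}{1-e^{-v}}\,e^{-v\beta(s)}\,dv\,\alpha_c(ds). \tag{4}$$
The sum is over the atoms of $\alpha$, and $V_s$ has the beta distribution $\mathscr B(\alpha\{s\},\beta(s))$. The *beta-Stacy process* is $F(t)=1-e^{-Z(t)}$ for $t<\tau$, with $F(t)=1$ for $t\ge\tau$. Its law is denoted by $P_{\alpha,\beta}$, or by $\mathscr S(c(\cdot),G)$ under (3).

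**REMARK 1.** That $Z$ exists is classical. Campbell's theorem [Kingman (1993), Section 3.2] states that the sum of a function $f\ge0$ over a Poisson process with intensity $\nu$ satisfies $E\exp(-\sum f)=\exp\{-\int(1-e^{-f})\,d\nu\}$, and is a.s. finite when this integral is finite. Take
$$\nu(ds,dv)=(1-e^{-v})^{-1}e^{-v\beta(s)}\,dv\,\alpha_c(ds).$$
Give $Z$ a jump $v$ at time $s$ for each Poisson point $(s,v)$, and independent jumps $-\log(1-V_s)$ at the atoms of $\alpha$. Then (4) holds. Moreover $Z(t)$ is a.s. finite for $t<\tau$, since $V_s<1$ for $s\le t$ and
$$\int_{s\le t}(1-e^{-v})\,d\nu+\sum_{s\le t}EV_s=A(0,t]<\infty .$$
This construction is not used again.

## 3. Continuous time process

Section 3.1 computes the moments of the process, and Section 3.2 obtains the posterior from them.

### 3.1. *Moments*

Let $\mathscr H$ consist of the finite sums $h=I_{B_1}+\cdots+I_{B_p}$, $p\ge0$, of indicators of intervals of the form $(0,t]$ with $t<\tau$ or $(0,t)$ with $t\in J$. Put
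$$\Phi_h=\prod_{i=1}^p\{1-F(B_i)\}=\exp\Big(-\int h\,dZ\Big),\qquad L_{\alpha,\beta}(h)=E_{\alpha,\beta}\Phi_h .$$
The functions $\Phi_h$ are bounded, include the constant 1, satisfy $\Phi_h\Phi_k=\Phi_{h+k}$ and determine $F$. By the monotone class theorem, two finite measures on $\{F\in\mathscr F:F(t)=1\text{ for }t\ge\tau\}$ are equal if they give every $\Phi_h$ the same integral. By the same theorem, a family of laws is measurable in its parameter if these integrals are. This will be evident from (5) for the families used below.

If $(\alpha,\beta)$ is admissible, so are $(\alpha,\beta+h)$ for $h\in\mathscr H$ and $(\alpha+\delta_x,\beta)$ for $x\in J$. Condition 1 is preserved because the first change lowers the hazard, while the second alters a single atom and keeps $\beta>0$ on $(0,\tau)$. Condition 2 is preserved because neither change affects the hazard near $\tau$ when $\tau\notin J$, or the equality $\beta(\tau)=0$ when $\tau\in J$.

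**LEMMA 1.** *For admissible $(\alpha,\beta)$ and $h\in\mathscr H$,*
$$L_{\alpha,\beta}(h)=\exp\Bigg(-\int_J\ \sum_{0\le j<h(s)}\frac{\alpha_c(ds)}{\beta(s)+j}\Bigg)\ \prod_{s\in J}\ \prod_{0\le j<h(s)}\frac{\beta(s)+j}{b(s)+j}. \tag{5}$$
*The factors at points $s$ which are not atoms of $\alpha$ equal* 1.

PROOF. Partition $\{h>0\}$ into finitely many intervals $D$, possibly single points, on which $h$ is constant. Taking differences and monotone limits shows that the $Z(D)$ are independent and satisfy (4). For an integer $\phi\ge1$,
$$\frac{1-e^{-\phi v}}{1-e^{-v}}=\sum_{0\le j<\phi}e^{-jv},\qquad E(1-V_s)^\phi=\prod_{0\le j<\phi}\frac{\beta(s)+j}{b(s)+j}.$$
Insert these in (4) with $\phi$ the value of $h$ on $D$, integrate over $v$ and sum over $D$. □

For $h=I_{(0,t]}$, formula (5) is (1). Hence $E_{\alpha,\beta}F=G$; in particular, $F$ is a.s. a probability distribution concentrated on $J$. Equation (2) can now be written as
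$$E_{\alpha,\beta}F(dx)=E_{\alpha,\beta}\big(F[x,\infty)\big)\,\frac{\alpha(dx)}{b(x)}. \tag{6}$$

Two identities can be read from (5). For $h,k\in\mathscr H$ and $x\in J$,
$$L_{\alpha,\beta}(h+k)=L_{\alpha,\beta}(h)\,L_{\alpha,\beta+h}(k), \tag{7}$$
$$L_{\alpha+\delta_x,\beta}(h)=\frac{b(x)}{b(x)+h(x)}\,L_{\alpha,\beta}(h). \tag{8}$$
For (7), split the range $0\le j<h(s)+k(s)$ at $j=h(s)$. For (8), note that adding $\delta_x$ to $\alpha$ only replaces the denominators $b(x),\dots,b(x)+h(x)-1$ by $b(x)+1,\dots,b(x)+h(x)$. This is so whether or not $x$ is an atom of $\alpha$.

### 3.2. *Posterior distributions*

In the next two lemmas $(\alpha,\beta)$ is any admissible pair and $G$ is its mean.

**LEMMA 2.** *For $h\in\mathscr H$,*
$$\Phi_h\,P_{\alpha,\beta}(dF)=L_{\alpha,\beta}(h)\,P_{\alpha,\beta+h}(dF).$$

PROOF. By (7), the two sides give each $\Phi_k$ the same integral. □

**LEMMA 3.** *Put $\beta_x=\beta+I_{(0,x)}$. As measures on $J\times\mathscr F$,*
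$$F(dx)\,P_{\alpha,\beta}(dF)=G(dx)\,P_{\alpha+\delta_x,\,\beta_x}(dF).$$

PROOF. Fix $h\in\mathscr H$. As measures in $x\in J$,
$$\begin{aligned}
E_{\alpha,\beta}\big(\Phi_h\,F(dx)\big)
&=E_{\alpha,\beta}\big(\Phi_h\,F[x,\infty)\big)\,\frac{\alpha(dx)}{b(x)+h(x)}\\
&=L_{\alpha,\beta_x}(h)\,G[x,\infty)\,\frac{\alpha(dx)}{b(x)+h(x)}\\
&=L_{\alpha,\beta_x}(h)\,\frac{b(x)}{b(x)+h(x)}\,G(dx)\\
&=L_{\alpha+\delta_x,\,\beta_x}(h)\,G(dx).
\end{aligned}$$
The first line is (6) for the pair $(\alpha,\beta+h)$, multiplied by $L_{\alpha,\beta}(h)$ and rewritten using Lemma 2. The second is (7), because $F[x,\infty)=\Phi_{I_{(0,x)}}$ has mean $G[x,\infty)$. The third is (2). The fourth is (8) for the pair $(\alpha,\beta_x)$, because $\beta_x(x)=\beta(x)$.

Thus, after integrating $x$ over any Borel subset of $J$, the two sides of the assertion are finite measures in $F$ giving every $\Phi_h$ the same integral. They are therefore equal. □

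Now let $\Theta_1,\dots,\Theta_n$ be iid from $F$, given $F$. Let the censoring times $C_1,\dots,C_n\in(0,\infty]$ be constants, or jointly independent of $(F,\Theta_1,\dots,\Theta_n)$. The data are $T_i=\min(\Theta_i,C_i)$ and $\Delta_i=I(\Theta_i\le C_i)$. Put
$$N=\sum_{i=1}^n\Delta_i\,\delta_{T_i},\qquad M(t)=\sum_{i=1}^nI(T_i\ge t).$$

**THEOREM 1** [Walker and Muliere (1997)]. *Let $G\in\mathscr F$, let $c(\cdot)$ be a positive Borel function, and let $F\sim\mathscr S(c(\cdot),G)=P_{\alpha,\beta}$. Given the data just described, $F$ has law $P_{\alpha^*,\beta^*}$, where*
$$\alpha^*=\alpha+N,\qquad \beta^*(t)=\beta(t)+M(t)-N\{t\}. \tag{9}$$
*Equivalently, the posterior is $\mathscr S(c^*(\cdot),G^*)$, where, for $t\in J$,*
$$G^*(t)=1-\prod_{(0,t]}\left\{1-\frac{c(s)\,dG(s)+dN(s)}{c(s)G[s,\infty)+M(s)}\right\}, \tag{10}$$
$$c^*(t)=\frac{c(t)G[t,\infty)+M(t)}{G^*[t,\infty)}=\frac{c(t)G(t,\infty)+M(t)-N\{t\}}{G^*(t,\infty)}, \tag{11}$$
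*the last expression applying for $t<\tau$. The posterior mean of $F$ is $G^*$.*

PROOF. Since (9) depends only on the data, one may condition on the $C_i$ and treat them as constants.

Take $n=1$. Lemma 3, restricted to $x\le C_1$, says that an exact observation at $x$ adds $\delta_x$ to $\alpha$ and $I_{(0,x)}$ to $\beta$. Censoring has probability zero if $C_1\ge\tau$. Otherwise its probability given $F$ is $\Phi_h$ with $h=I_{(0,C_1]}$, so by Lemma 2 it adds $I_{(0,C_1]}$ to $\beta$.

In both cases the new pair is admissible. Given $F$ and the earlier data, the next $\Theta_i$ still has law $F$, so the step can be repeated. Adding the $n$ updates gives (9).

Finally, $b^*=\beta^*+\alpha^*\{\cdot\}=b+M$. Formula (10) is (1) for the hazard $d\alpha^*/b^*$. Formula (11) restates $b^*(t)=c^*(t)G^*[t,\infty)$ and $\beta^*(t)=c^*(t)G^*(t,\infty)$. □

**REMARK 2.** Formulas (9) and (10) are those of Corollary 3 and Theorem 4 of Walker and Muliere (1997). That paper prints closed intervals $[t,\infty)$ in the formula for $\beta$ in (3) and in the last expression of (11). At atoms these must be read as open intervals; compare the jump distributions in Arfè and Muliere [(2020), Section 3]. With a closed interval in (3), $V_t$ would have mean $G\{t\}/(G\{t\}+G[t,\infty))$ and $EF=G$ would fail. Likewise, for a Dirichlet prior with constant $c$ and one exact observation at $x$, the printed formula gives $c^*(x)=c+1-1/G^*[x,\infty)$ instead of $c+1$. The printed $c^*$ agrees with (11) except at the exact observations. Only the passage between $(\alpha,\beta)$ and $(c(\cdot),G)$ is affected, and the posterior law (9) is the published one.

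## 4. The discrete time process and the generalized Pólya-urn scheme

When $\alpha$ is concentrated on points $t_1<t_2<\cdots$, Definition 1 gives $1-F(t_k)=\prod_{j\le k}(1-V_{t_j})$ for $t_k<\tau$. This is the discrete time process, and (9) is Theorem 1 of Walker and Muliere (1997).

Their Theorem 5 also follows. Take colors $1,\dots,d$ and $d$ urns. Urn $j$ starts with weight $\alpha_j>0$ on color $j$ and total weight $\beta_j$ on the higher colors, where $\beta_j>0$ for $j<d$ and $\beta_d=0$. In each round, draw from urns $1,2,\dots$ in turn, each time adding unit weight of the drawn color to the urn just used. The outcome of the round is the first $j$ for which urn $j$ yields color $j$.

**COROLLARY 1.** *The outcomes of successive rounds have the law of an iid sample from a beta-Stacy process on $\{1,\dots,d\}$. In particular, they are exchangeable.*

PROOF. On $J=(0,d]$ take $\alpha=\sum_j\alpha_j\delta_j$, with $\beta(j)=\beta_j$ and $\beta=1$ elsewhere. This pair is admissible. Treat the past outcomes as uncensored data. A round which reaches urn $j$ stops there with probability
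$$\frac{\alpha_j+N\{j\}}{\alpha_j+\beta_j+M(j)},$$
which is the hazard of $G^*$ at $j$. The next outcome therefore has law $G^*$. By Theorem 1 this is also the predictive law for a sample from $F\sim P_{\alpha,\beta}$, so the two sequences have the same distribution. □
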